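\documentclass[11pt]{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\XC}{\mathcal X}
\newcommand{\MC}{\mathcal M}
\newcommand{\JC}{\mathcal J}
\newcommand{\DC}{\mathcal D}
\newcommand{\NC}{\mathcal N}
\newcommand{\Pone}{\mathsf P_1}
\newcommand{\Ptwo}{\mathsf P_2}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\pair}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\supp}{supp}

\title{Transport Less, but How Much Less? Measure-independent sparsity for quadratic Unbalanced Optimal Transport}
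\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Truncating the cost of an Unbalanced Optimal Transport (UOT) problem removes arcs without looking at the input measures.
We ask how many arcs a measure-independent reduction has to keep.
We consider the squared Euclidean cost on a regular grid of $n$ points in a fixed $d$-dimensional cube, the powerlike entropy of exponent $p\in\R$, and all pairs of measures whose atoms weigh at most $1/n$.
A reduction may select any set of arcs, give them arbitrary nonnegative costs, and charge one common price on all other pairs.
For fixed $p$ and $d$, small $\eps$, and $n$ large in terms of $\eps$, we prove that the least number of arcs that preserves every optimal value within $\eps$ is of order
\[
 n\big(\eps^{-d/2}+\eps^{-1}\log(1/\eps)+\eps^{-\beta}\big),
\]
where $\beta=0$ for $p>1$, $\beta=2$ for $p=1$, and $\beta=1/(1-p)$ for $p<1$.
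Our upper and lower bounds agree up to constant factors, except when $\beta=\max\{1,d/2\}$, where they agree up to a power of $\log(1/\eps)$.
By comparison, truncation needs order $n^2$ arcs to reach a small constant accuracy, and no translation-invariant pattern of bounded size reaches it for large $n$.
Lastly, for $p\ge1$ we show that a single graph serves all point clouds in the cube simultaneously, at the price of at most one logarithmic factor.
\end{abstract}

\section{Introduction}

Unbalanced Optimal Transport (UOT) compares two positive measures by trading the cost of moving mass against a penalty for changing it \cite{LMS}.
For measures $\mu,\nu$ on $n$ points, a cost matrix $c$, and a Csisz\'ar divergence $\mathrm D_\phi$, it is the convex program
\[
 \min_{\pi\in\R_+^{n\times n}}\ \pair{c}{\pi}+\mathrm D_\phi(\Pone\pi\mid\mu)+\mathrm D_\phi(\Ptwo\pi\mid\nu),
\]
where $\Pone\pi$ and $\Ptwo\pi$ are the marginals of $\pi$.
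The program has one variable for each of the $n^2$ pairs of points, which we call arcs.

Auricchio, Rinaldi, Salzo, and Spisso \cite{ARSS} recently showed that many of these variables can be discarded in advance.
They replace $c$ by $\min\{c,R\}$, keep only the arcs of cost below $R$, and account for all other arcs through $2n$ residual variables.
They bound the resulting error in terms of $R$, and for powerlike entropies with $p\ne1$ the error vanishes beyond an explicit threshold.
The arcs they keep do not depend on $\mu$ and $\nu$, so one reduced problem serves a whole data set.

When a fixed domain is discretized more and more finely, however, a fixed threshold keeps a fixed fraction of the $n^2$ arcs.
This is unavoidable if Dirac masses of unit weight are allowed as inputs (Remark~\ref{rem:dirac}).
Images and discretized densities are not of this kind, since their atoms have weight $O(1/n)$.
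For such inputs the best measure-independent choice of arcs need not be a threshold, and we determine how sparse it can be.

\subsection{Related Works}

Thresholded costs were used for the Earth Mover's Distance in \cite{PW}, and the theory for Csisz\'ar penalties is developed in \cite[Sections~3--5]{ARSS}.
Other sparse methods choose the arcs after seeing the measures.
This is the case for the multiscale method of \cite{Sch} and the network simplex method of \cite{ACR}.
It is also the case for the importance sparsification of \cite{LYLM}, which samples a number of entries of the Gibbs kernel that is nearly linear in $n$.
The guarantees in \cite{LYLM} concern the entropic problem for one given pair of measures, under spectral assumptions on the kernel.
A different way to shrink the problem is to route mass through many intermediate nodes, as in the separable formulation of \cite{ABGV}.
Such formulations fall outside the model studied here.

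The closest notion we know is that of a \emph{matching cover}, due to Goel, Kapralov, and Khanna \cite{GKK}; see also \cite{ABKL}.
It is a subgraph that preserves the size of a maximum matching between every two vertex sets, up to an additive error $\eps n$.
For general graphs its size is governed by Ruzsa--Szemer\'edi graphs and can be superlinear in $n$ for constant $\eps$.
Our question is a weighted, geometric version of this one.
We are not aware of earlier bounds on its dependence on the accuracy, the dimension, or the entropy.

Several of our tools are classical.
Families of lattice translations give the Ruzsa--Szemer\'edi graphs of \cite{FLNRRS,AMS}.
The existence of large empty rectangles in sparse bipartite graphs goes back to \cite{KST}, and the optimal degree of dispersers is determined in \cite{RT}.
Abelian Cayley graphs need logarithmic degree to expand \cite{AR}.
Minty's parametrization of monotone sets \cite{Minty} was used to estimate entropic transport costs in \cite{CPT}.
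We include proofs of the forms that we need.

\subsection{Our Contribution}

We work with the squared Euclidean cost on a regular $n$-point grid in a fixed cube of $\R^d$, with the powerlike entropy of exponent $p$, and with all measures whose atoms weigh at most $1/n$.
A \emph{surrogate} is any nonnegative cost matrix that is constant outside a set of arcs.
This includes the compressed formulation of \cite{ARSS} and the plain deletion of arcs.
It also allows the costs of the retained arcs to be adjusted in order to correct a bias.

Our main result, Theorem~\ref{thm:main}, identifies the least number of arcs of a surrogate that preserves all optimal values within $\eps$.
For small $\eps$ and for $n$ large in terms of $\eps$, the number of arcs per point is of the following order.
\begin{center}
\begin{tabular}{ll}
\toprule
Entropy & Arcs per point\\
\midrule
$p>1$ (e.g., quadratic) or $p\le0$ & $\eps^{-d/2}+\eps^{-1}\log(1/\eps)$\\
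$p=1$ (Kullback--Leibler) & $\eps^{-d/2}+\eps^{-2}$\\
$0<p<1$ (e.g., Hellinger) & $\eps^{-d/2}+\eps^{-1/(1-p)}$\\
\bottomrule
\end{tabular}
\end{center}
The bounds are sharp up to constants, except for $p=(1-2/d)_+$ and for $(p,d)=(1,4)$.
In those cases a power of $\log(1/\eps)$ separates them.
For planar images, for instance, the quadratic penalty needs order $n\eps^{-1}\log(1/\eps)$ arcs and the Kullback--Leibler penalty needs order $n\eps^{-2}$.

Section~\ref{sec:lower} proves the lower bounds, which come from three obstructions.
Translations force $\eps^{-d/2}$ arcs per point, however the costs are adjusted.
Pairs of equally large sets with no arc between them force $\eps^{-1}\log(1/\eps)$.
Pairs of sets of very different sizes give the term that depends on $p$.
We also show that truncations and translation-invariant patterns cannot have a linear number of arcs at small constant accuracy.

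Section~\ref{sec:upper} proves the upper bounds by deleting arcs and leaving the other costs unchanged.
The key observation is that the dual constraints violated by a restricted solution, once localized at a midpoint, form a threshold graph that avoids the retained arcs.
If those arcs form a disperser, such a graph has a small vertex cover.
The same observation gives, for $p\ge1$, one graph that works for all point clouds.
Section~\ref{sec:main} combines the two sides.

\section{Notation and problem formulation}

\subsection{Basic notation}

We set $[n]=\{1,\dots,n\}$ and $t_+=\max\{t,0\}$, and we write $\|\cdot\|$ for the Euclidean norm.
An arc is a pair $(i,j)\in[n]^2$, with row $i$ and column $j$.
A matching is a set of arcs with distinct rows and distinct columns.
For a nonnegative matrix $\gamma$, the vectors $\Pone\gamma$ and $\Ptwo\gamma$ are its row and column sums, $\|\gamma\|_1$ is its total mass, and $\gamma(W)$ is its mass on a set $W$ of arcs.
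Scalar functions act entrywise on matrices.

Throughout, $p\in\R$, the dimension $d\ge1$, and a side length $L\ge1$ are fixed.
All constants, including those implicit in $\lesssim$, $\gtrsim$, and $\asymp$, depend only on $p$, $d$, and $L$.
We put
\begin{equation}\label{eq:exponents}
 q=1-p,\qquad D=\max\{1,d/2\},\qquad
 \beta=\begin{cases}0,&p>1,\\ 2,&p=1,\\ 1/q,&p<1,\end{cases}
\end{equation}
and
\begin{equation}\label{eq:K}
 K(\eps)=\eps^{-d/2}+\eps^{-1}\log(1/\eps)+\eps^{-\beta}.
\end{equation}

\subsection{Standing assumptions and surrogate costs}

Let $n=N^d$ and $h=L/N$, and let $x_1,\dots,x_n$ be the points of the grid $\XC=\{0,h,\dots,(N-1)h\}^d$.
The cost is $c_{ij}=\|x_i-x_j\|^2$, and the length of the arc $(i,j)$ is $\sqrt{c_{ij}}$.
The input measures range over
\[
 \MC=[0,1/n]^n.
\]
Since the problem is positively homogeneous in $(\mu,\nu)$, another bound on the densities only rescales the error.

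The powerlike entropy \cite{LMS} is
\[
 \psi_p(t)=\frac{t^p-p(t-1)-1}{p(p-1)},\qquad
 \psi_1(t)=t\log t-t+1,\qquad \psi_0(t)=t-1-\log t,
\]
extended to $t=0$ by its limit.
For $m>0$ let $\varphi_m(t)=m\psi_p(t/m)$.
If $p<1$, let $\varphi_0(t)=t/q$.
If $p\ge1$, let $\varphi_0(0)=0$ and $\varphi_0(t)=+\infty$ for $t>0$.
This closed perspective is jointly convex and lower semicontinuous in $(m,t)\in\R_+^2$.
For $\tilde c\in[0,+\infty]^{n\times n}$, with the convention $0\cdot\infty=0$, define
\begin{equation}\label{eq:value}
 v_{\tilde c}(\mu,\nu)=\inf_{\pi\ge0}\ \pair{\tilde c}{\pi}
 +\sum_i\varphi_{\mu_i}\big((\Pone\pi)_i\big)+\sum_j\varphi_{\nu_j}\big((\Ptwo\pi)_j\big).
\end{equation}
The function $v_c$ is finite and convex.

A \emph{surrogate} with arc set $E\subseteq[n]^2$ and price $R\in[0,+\infty]$ is a matrix $\tilde c\in[0,+\infty]^{n\times n}$ that equals $R$ outside $E$.
Its error is
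\[
 \err(\tilde c)=\sup_{\mu,\nu\in\MC}|v_{\tilde c}(\mu,\nu)-v_c(\mu,\nu)|.
\]
We denote by $S(n,\eps)$ the least value of $|E|$ over all surrogates of error at most $\eps$.

Two examples are relevant.
The \emph{truncation} $\min\{c,R\}$ has arc set $\{(i,j):c_{ij}<R\}$, and its value is that of the compressed problem of \cite[Section~4]{ARSS}.
The \emph{restriction} $c^E$ equals $c$ on $E$ and $+\infty$ elsewhere.
An optimal plan for $c^E$ is an $\err(c^E)$-optimal plan for $c$, so no reconstruction step is needed.

\subsection{Potentials}

Let $\JC=\{t\in\R:1+qt>0\}$, with its endpoint $1/(p-1)$ added when $p>1$.
On $\JC$ the function $\chi(t)=\inf_{s\ge0}\{\psi_p(s)+ts\}$ is finite and concave, with
\[
 \chi'(t)=(1+qt)^{-1/q}\quad(p\ne1),\qquad \chi'(t)=e^{-t}\quad(p=1).
\]
For $m,s\ge0$ and $t\in\JC$ we have
\begin{equation}\label{eq:fenchel}
 \varphi_m(s)\ge m\chi(t)-ts,\qquad\text{with equality if }s=m\chi'(t).
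\end{equation}
Summing these inequalities gives weak duality.
If $f,g\in\JC^n$ and $f_i+g_j\le\tilde c_{ij}$ for all $i,j$, then
\begin{equation}\label{eq:weak}
 v_{\tilde c}(\mu,\nu)\ge\DC(f,g):=\sum_i\mu_i\chi(f_i)+\sum_j\nu_j\chi(g_j).
\end{equation}
When $p<1$, the value $-1/q$ is also allowed at points of zero mass, whose terms are omitted from $\DC$.

A set of arcs is \emph{monotone} if $\pair{x_i-x_{i'}}{x_j-x_{j'}}\ge0$ for any two of its elements $(i,j)$ and $(i',j')$.
The next lemma collects standard facts; compare \cite[Section~3]{ARSS}.

\begin{lemma}\label{lem:kkt}
Let $E$ contain the diagonal $\{(i,i):i\in[n]\}$.
\begin{enumerate}[label=(\roman*)]
\item If $\mu,\nu\in\MC$ have positive entries, then $c^E$ has an optimal plan $\pi$ and potentials $f,g\in\JC^n$ such that
\[
 (\Pone\pi)_i=\mu_i\chi'(f_i),\qquad(\Ptwo\pi)_j=\nu_j\chi'(g_j),\qquad
 f_i+g_j\le c_{ij}\ \text{ on }E,
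\]
with equality on $\supp\pi$.
Moreover, $v_{c^E}(\mu,\nu)=\DC(f,g)$ and $\|\pi\|_1\le2$.
If $E=[n]^2$, then $\supp\pi$ is monotone.
\item The supremum defining $\err(c^E)$ may be restricted to measures with positive entries.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The objective is coercive, lower semicontinuous, and finite at the identity matrix, so it has a minimizer $\pi$.
If $p\le1$, all marginals of $\pi$ are positive, because $\psi_p'(0+)=-\infty$ and the diagonal arcs are available.
The first-order conditions give the stated relations with $f_i=-\psi_p'((\Pone\pi)_i/\mu_i)$ and $g_j=-\psi_p'((\Ptwo\pi)_j/\nu_j)$.
The equality case of \eqref{eq:fenchel} then gives the value.

On $\supp\pi$ we have $f_i\ge0$ or $g_j\ge0$, that is, $(\Pone\pi)_i\le\mu_i$ or $(\Ptwo\pi)_j\le\nu_j$.
Hence $\|\pi\|_1\le\|\mu\|_1+\|\nu\|_1\le2$.
If $E=[n]^2$, two arcs of the support satisfy $c_{ij}+c_{i'j'}=f_i+g_{j'}+f_{i'}+g_j\le c_{ij'}+c_{i'j}$, which is monotonicity.

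(ii) Replace $\mu,\nu$ by $(1-\tau)\mu+\tau\one/n$ and $(1-\tau)\nu+\tau\one/n$, and let $\tau\downarrow0$.
By convexity, the upper limit of $v_c$ is at most $v_c(\mu,\nu)$.
By the mass bound and lower semicontinuity, the lower limit of $v_{c^E}$ is at least $v_{c^E}(\mu,\nu)$.
Since $v_{c^E}\ge v_c$, the claim follows.
\end{proof}

\section{Lower Bounds on the Number of Arcs}\label{sec:lower}

In this section, $\tilde c$ is a surrogate with arc set $E$ and price $R$.
We first turn matchings into pairs of test measures.
We then apply the test to translations and to rectangles that contain no arc of $E$.

We fix $\kappa\in(0,1/32]$ such that $[-2\kappa,2\kappa]\subset\JC$ and $\chi'\ge1/2$ on this interval.
We use three sets of indices.
The sets $U_0$ and $U_1$ index the grid points in $[0,L/4]^d$ and in $[L/2,3L/4]^d$.
The set $U$ indexes those in $[0,\sqrt{\kappa/(2d)}]^d$.
For $N\ge4$ each of the three has $\gtrsim n$ elements, and
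\begin{equation}\label{eq:cubes}
 c_{ij}\ge2\kappa\ \text{ on }U_0\times U_1,\qquad c_{ij}\le\kappa/2\ \text{ on }U\times U.
\end{equation}

\subsection{Testing a Surrogate along a Matching}

\begin{lemma}\label{lem:test}
Let $(c',c'')$ be $(c,\tilde c)$ or $(\tilde c,c)$.
Let $A,B\subseteq[n]$, and let $f\in[-2\kappa,2\kappa]^A$ and $g\in[-2\kappa,2\kappa]^B$ satisfy $f_i+g_j\le c'_{ij}$ on $A\times B$.
If $\Gamma\subseteq A\times B$ is a matching on which $c''_{ij}\le f_i+g_j-t$, then
\[
 t\,|\Gamma|\le2n\,\err(\tilde c).
\]
\end{lemma}

\begin{proof}
Extend $f$ and $g$ by the value $-2\kappa$.
Since $c'\ge0$, the inequality $f_i+g_j\le c'_{ij}$ now holds for all arcs.
Let $\pi$ put mass $1/(2n)$ on each arc of $\Gamma$, and set
\[
 \mu_i=(\Pone\pi)_i/\chi'(f_i),\qquad \nu_j=(\Ptwo\pi)_j/\chi'(g_j).
\]
Then $\mu,\nu\in\MC$.
The equality case of \eqref{eq:fenchel}, followed by \eqref{eq:weak}, gives
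\[
 v_{c''}(\mu,\nu)\le\DC(f,g)+\sum_{i,j}\pi_{ij}(c''_{ij}-f_i-g_j)\le v_{c'}(\mu,\nu)-\frac{t|\Gamma|}{2n}.\qedhere
\]
\end{proof}

As a first consequence, a sparse and accurate surrogate cannot have a small price.

\begin{lemma}\label{lem:price}
There are constants $\alpha,\eps_0>0$ such that $R\ge\kappa$ whenever $N\ge4$, $|E|\le\alpha n^2$, and $\err(\tilde c)\le\eps_0$.
\end{lemma}

\begin{proof}
Let $s=\min\{|U_0|,|U_1|\}$ and let $\Gamma$ be a maximal matching in $(U_0\times U_1)\setminus E$.
Every arc between an unmatched row of $U_0$ and an unmatched column of $U_1$ belongs to $E$.
Hence $|\Gamma|\ge s/2$ if $\alpha n^2\le s^2/4$.
If $R<\kappa$, apply Lemma~\ref{lem:test} on $U_0\times U_1$ with $c'=c$, $f=2\kappa$, $g=0$, and $t=\kappa$.
It gives $\err(\tilde c)\ge\kappa s/(4n)\gtrsim1$, which is impossible for small $\eps_0$.
\end{proof}

\begin{remark}[Unbounded densities]\label{rem:dirac}
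Suppose that the error is measured over all pairs of measures of mass at most one, and that it is below $\kappa/4$.
Repeating the proof of Lemma~\ref{lem:test} with a single arc of mass $1/2$ shows that $\tilde c<\kappa$ on $U\times U$ and $\tilde c\ge\kappa$ on $U_0\times U_1$.
One of these two sets must then lie in $E$, so $|E|\gtrsim n^2$.
Without a bound on the atoms, truncation is therefore optimal up to a constant factor.
\end{remark}

\subsection{The Obstruction from Translations}

If $\tilde c=c$ on $E$ and $R=+\infty$, it is natural to expect that every translation must be followed, up to a distance $\sqrt\eps$, by a linear number of arcs of $E$.
A general surrogate could try to serve many translations with one arc by lowering its cost.
The proof below excludes this: such an arc is too cheap for a neighboring translation.

\begin{theorem}\label{thm:translations}
There is a constant $\alpha>0$ such that, if $|E|\le kn$ with $1\le k\le\alpha n$, then $\err(\tilde c)\gtrsim k^{-2/d}$.
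\end{theorem}

\begin{proof}
Put $r=\kappa/(4dL)$ and $\alpha=(r/(100L))^d$.
Let $\delta$ be the largest multiple of $h$ not exceeding $rk^{-1/d}/100$.
Since $k\le\alpha n$, we have $\delta\ge rk^{-1/d}/200$.
Set $t=\delta^2$ and $\eps=\err(\tilde c)$, and suppose that
\begin{equation}\label{eq:contra}
 \eps\le\frac{t}{32d+24}.
\end{equation}
We show that this implies $|E|>kn$.

For $\|u\|_\infty\le2r$ define $f^u_i=-2\pair{u}{x_i}$ and $g^u_j=2\pair{u}{x_j}-\|u\|^2$.
Then $|f^u_i|\le\kappa$, $|g^u_j|\le2\kappa$, and
\[
 \Phi^u_{ij}:=f^u_i+g^u_j=c_{ij}-\|x_j-x_i-u\|^2\le c_{ij}.
\]
Let $W_u=\{(i,j):\tilde c_{ij}\le\Phi^u_{ij}-t\}$.
By Lemma~\ref{lem:test} with $c'=c$, a maximal matching in $W_u$ has at most $2n\eps/t$ arcs.
Hence $W_u$ is covered by at most $2n\eps/t$ rows and at most as many columns.

Now fix $u\in h\Z^d$ with $\|u\|_\infty\le r$, and let
\[
 T_u=\big\{(i,j):\|x_j-x_i-u\|_\infty\le2\delta,\ \ |\tilde c_{ij}-\Phi^u_{ij}|<t\big\}.
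\]
We claim that every arc with $\tilde c_{ij}<\Phi^u_{ij}+t$ belongs to $T_u$, to $W_u$, or to one of the $2d$ sets $W_{u\pm\delta e_l}$.
This is clear if $\|x_j-x_i-u\|_\infty\le2\delta$.
Otherwise some coordinate $l$ of $x_j-x_i-u$ exceeds $2\delta$ in absolute value.
Choosing $u'=u\pm\delta e_l$ with the sign of that coordinate gives
\[
 \Phi^{u'}_{ij}-\Phi^u_{ij}=2\delta\,|(x_j-x_i-u)_l|-\delta^2>3t,
\]
so $(i,j)\in W_{u'}$.

Remove the rows and columns that meet $T_u$, together with the covers of these $2d+1$ sets.
We obtain $A,B\subseteq[n]$, each missing at most $|T_u|+(4d+2)n\eps/t$ indices, such that $\tilde c\ge\Phi^u+t$ on $A\times B$.
The arcs with $x_j=x_i+u$ form a matching of size at least $n(1-r/L)^d\ge3n/4$, on which $c=\Phi^u$.
By Lemma~\ref{lem:test} with $c'=\tilde c$ and the potentials $(f^u+t,g^u)$, at most $2n\eps/t$ of these arcs lie in $A\times B$.
Therefore
\[
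 \frac{3n}4\le2|T_u|+(8d+6)\frac{n\eps}{t},
\]
and \eqref{eq:contra} yields $|T_u|\ge n/4$.

It remains to find many such sets inside $E$.
Since $\Phi^u_{ij}=\|u\|^2+2\pair{u}{x_j-x_i-u}$ and $\delta\le r/100$, on $T_u$ we have
\[
 \big|\tilde c_{ij}-\|u\|^2\big|<\delta^2+4dr\delta<dr^2/16.
\]
Thus $\tilde c<dr^2/8$ on $T_u$ when $u\in[0,r/4]^d$, and $\tilde c>3dr^2/16$ on $T_u$ when $u\in[r/2,r]^d$.
For at least one of these two cubes, no $T_u$ contains an arc of cost $R$, so all of them are subsets of $E$.
That cube contains at least $(r/(20\delta))^d\ge5^dk$ points $u\in5\delta\Z^d$, and the corresponding sets $T_u$ are disjoint.
Hence $|E|\ge5^dkn/4>kn$.
So \eqref{eq:contra} fails, and $\eps\gtrsim\delta^2\gtrsim k^{-2/d}$.
\end{proof}

\subsection{The Obstruction from Empty Rectangles}

A sparse graph misses a rectangle $A\times B$ with $|A|=|B|\asymp n\log k/k$.
It also misses one with $|A|\asymp n/k$ and $|B|\asymp n$.
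For $0<p\le1$ the second kind is more harmful, because a small source can then profitably feed a much larger target.

\begin{theorem}\label{thm:holes}
There are constants $k_0,C_1,\alpha>0$ such that, if $|E|\le kn$ with $k_0\le k\le\alpha n$, then
\begin{enumerate}[label=(\roman*)]
\item $\err(\tilde c)\gtrsim k^{-1}\log k$ for every $p$;
\item $\err(\tilde c)\gtrsim k^{-1/2}$ if $p=1$;
\item $\err(\tilde c)\gtrsim k^{-q}$ if $0<p<1$ and $n\ge C_1k^{1+qd/2}$.
\end{enumerate}
\end{theorem}

\begin{proof}
We may assume $\err(\tilde c)\le\eps_0$, so that $R\ge\kappa$ by Lemma~\ref{lem:price}.
Put $s=|U|$ and $k'=kn/s\asymp k$.
For suitable $k_0$ and $\alpha$ we have $3\le k'\le s/16$.
At least $s/2$ rows of $U$, and at least $s/2$ columns of $U$, meet at most $2k'$ arcs of $E$.

\emph{Case (i).}
Let $A$ be a uniformly random subset of $U$ of size $a=\lfloor s\log k'/(16k')\rfloor$.
Note that $s\log k'/(32k')\le a\le s/2$.
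A column of degree at most $2k'$ has no neighbor in $A$ with probability at least
\[
 (1-4k'/s)^a\ge e^{-8k'a/s}\ge(k')^{-1/2}.
\]
So for some $A$ there are at least $s/(2\sqrt{k'})\ge a$ such columns in $U$.
Let $B$ consist of $a$ of them.
On $A\times B$ we have $\tilde c\ge\kappa$ and $c\le\kappa/2$.
Lemma~\ref{lem:test}, with $c'=\tilde c$, $f=\kappa$, $g=0$, and any perfect matching of $A$ to $B$, gives $\err(\tilde c)\ge\kappa a/(4n)\gtrsim k^{-1}\log k$.

\emph{Case (ii).}
Let $A\subset U$ consist of $\lfloor s/(4k')\rfloor$ rows of degree at most $2k'$.
Let $B$ be the set of columns of $U$ with no neighbor in $A$, so that $|B|\ge s/2$.
Take $\mu=\one_A/n$ and $\nu=\one_B/n$.
Every plan of finite value is supported on $A\times B$.
If the cost equals a constant $c_0$ there, Jensen's inequality and a scalar minimization give the optimal value
\[
 \|\mu\|_1+\|\nu\|_1-2\sqrt{\|\mu\|_1\|\nu\|_1}\;e^{-c_0/2}.
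\]
Since the value is monotone in the cost,
\[
 v_{\tilde c}(\mu,\nu)-v_c(\mu,\nu)\ge\frac{2\sqrt{|A||B|}}{n}\big(e^{-\kappa/4}-e^{-\kappa/2}\big)\gtrsim k^{-1/2}.
\]

\emph{Case (iii).}
Here $A$ has to be spread throughout $B$.
Let $m=\lceil(8k)^{1/d}\rceil$, which is at most $N$ for $\alpha\le1/8$, and let $\lambda=(2m)^d\asymp k$.
Partition $\XC$ into boxes with between $m$ and $2m$ points along each side.
Two points of one box are joined by an arc of cost at most $c_0=dL^2(\lambda/n)^{2/d}$.

At least $n/2$ rows have degree at most $2k$.
Choose one such row in every box that contains one, and call the resulting set $A$.
Then $|A|\le n/(8k)$, so $A$ has at most $n/4$ neighbors.
Let $B$ be the set of points in the chosen boxes that are not neighbors of $A$, so that $|B|\ge n/4$.
For $j\in B$, let $i(j)$ be the element of $A$ in the box of $j$.
Define $\mu,\nu\in\MC$ by
\[
 \mu_i=\frac{|\{j\in B:i(j)=i\}|}{\lambda n},\qquad \nu=\frac{\one_B}{n}.
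\]

Let $f=\kappa-1/q$ on $A$ and $g=1/q$ on $B$, and let both equal $-1/q$ elsewhere.
Then $f_i+g_j=\kappa\le\tilde c_{ij}$ on $A\times B$, and $f_i+g_j\le0$ on all other arcs.
By \eqref{eq:weak},
\[
 v_{\tilde c}(\mu,\nu)\ge\frac{|B|}{n}\Big(\chi(1/q)+\frac{\chi(\kappa-1/q)}{\lambda}\Big).
\]
On the other hand, put mass $\tau/n$ on each arc $(i(j),j)$, where $\tau=\chi'(1/q)=2^{-1/q}$.
This plan gives
\[
 v_c(\mu,\nu)\le\frac{|B|}{n}\Big(c_0\tau+\frac{\psi_p(\lambda\tau)}{\lambda}+\psi_p(\tau)\Big).
\]
We have $\psi_p(\tau)=\chi(1/q)-\tau/q$ and $\psi_p(t)=t/q-t^p/(pq)+1/p$.
Subtracting the two bounds,
\[
 v_{\tilde c}(\mu,\nu)-v_c(\mu,\nu)\ge\frac{|B|}{n}\Big(\frac{\tau^p}{pq}\lambda^{-q}-c_0\tau-\frac{1/p-\chi(\kappa-1/q)}{\lambda}\Big).
\]
The hypothesis on $n$ gives $c_0\lesssim C_1^{-2/d}\lambda^{-q}$, and $q<1$.
Hence the first term dominates the other two when $C_1$ and $k_0$ are large.
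\end{proof}

\subsection{Truncations and Stencils}

Arc sets that depend only on the displacement $x_j-x_i$ are subject to stronger restrictions.

\begin{proposition}\label{prop:stencil}
There are constants $n_0,\eps_0>0$ such that the following holds if $n\ge n_0$ and $\err(\tilde c)\le\eps_0$.
\begin{enumerate}[label=(\roman*)]
\item If $\tilde c=\min\{c,R\}$ and $E=\{(i,j):c_{ij}<R\}$, then $|E|\gtrsim n^2$.
\item If $E=\{(i,j):x_j-x_i\in\Sigma\}$ for a set $\Sigma\subset h\Z^d$, then $|\Sigma|>\frac12\log_{10}N$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) By Lemma~\ref{lem:price}, either $|E|>\alpha n^2$ or $R\ge\kappa$.
In the second case $E\supseteq U\times U$.

(ii) Suppose that $M:=10^{|\Sigma|}\le\sqrt N$.
For large $n$, Lemma~\ref{lem:price} gives $R\ge\kappa$.
For $u\in h\Z^d$, let $\bar u\in\Z$ be the first coordinate of $u/h$.
Partition $(\R/\Z)^\Sigma$ into $M$ cubes of side $1/10$.
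Among the $M+1$ numbers $\xi=l/(2M)$, $0\le l\le M$, there are two for which $(\xi\bar u)_{u\in\Sigma}$ lies in the same cube.
Their difference is a number $\xi\in[1/(2M),1/2]$ with $\operatorname{dist}(\xi\bar u,\Z)<1/10$ for all $u\in\Sigma$.
Choose an integer $1\le m\le M$ with $m\xi\in[1/4,1/2]$.

At least $n/2$ grid points $x$ satisfy $x+mhe_1\in\XC$.
At least $n/20$ of them have $\xi\bar x$ in one interval of length $1/10$ modulo one.
Let $A$ index these points, and let $B$ index their translates by $mhe_1$.
For $(i,j)\in A\times B$, the number $\xi(\bar x_j-\bar x_i)$ is within $1/10$ of $m\xi$ modulo one, so $x_j-x_i\notin\Sigma$.
Thus $\tilde c\ge\kappa$ on $A\times B$.
The translation matches $A$ to $B$ at cost $(mh)^2\le L^2/N\le\kappa/2$ per arc.
Lemma~\ref{lem:test} gives $\err(\tilde c)\ge\kappa/80$, which is a contradiction if $\eps_0<\kappa/80$.
\end{proof}

\section{Sparse Arc Sets with Uniform Error}\label{sec:upper}

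We now construct arc sets for which the restriction $c^E$ has small error.
The potentials of the restricted problem satisfy the dual constraints only on $E$.
We show that their violations elsewhere are small when averaged against any plan with controlled marginals, and we then decompose an optimal plan into such pieces.

Given $f,g\in\R^n$, we write
\[
 w_{ij}=f_i+g_j-c_{ij},\qquad z_{ij}=\frac{x_i+x_j}{2},\qquad H(t)=\min\{t_+,1\}.
\]
For $\lambda\ge1$, a nonnegative matrix is \emph{$\lambda$-balanced} if its row sums are at most $\lambda/n$ and its column sums are at most $1/n$, or if the same holds for its transpose.
Its total mass is then at most one.

\subsection{Dispersers and Midpoints}

\begin{lemma}\label{lem:disperser}
Let $s\ge1$ be an integer, $\lambda\ge1$, and $\theta\in(0,1]$.
There is a symmetric set $G=G(s,\lambda,\theta)\subseteq[s]^2$ with
\[
 |G|\le8\lambda s\,\theta^{-1}\log(e/\theta)
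\]
and the following property.
If $\hat f,\hat g\in[-\infty,+\infty)^s$ satisfy $\hat f_i+\hat g_j\le0$ on $G$, then $\{(i,j):\hat f_i+\hat g_j>0\}$ is covered by at most $\theta s/\lambda$ rows and $\theta s$ columns.
It is also covered by at most $\theta s$ rows and $\theta s/\lambda$ columns.
\end{lemma}

\begin{proof}
Put $a=\lceil\theta s/\lambda\rceil$ and $b=\lceil\theta s\rceil$.
Draw $\lceil3\lambda s\theta^{-1}\log(e/\theta)\rceil$ independent uniform pairs.
They miss a fixed $a\times b$ rectangle with probability at most $(e/\theta)^{-3b}$.
Since $a\le b\le s$, there are at most $(es/b)^{2b}\le(e/\theta)^{2b}$ such rectangles.
So with positive probability all of them are hit.
Let $G$ consist of these pairs and their transposes.

Now list the entries of $\hat f$ and of $\hat g$ in decreasing order.
The rectangle formed by the first $a$ rows and the first $b$ columns meets $G$.
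Hence the $a$-th entry of $\hat f$ and the $b$-th entry of $\hat g$ have nonpositive sum.
Every pair with positive sum therefore uses one of the first $a-1$ rows or one of the first $b-1$ columns.
The second cover follows by symmetry.
\end{proof}

Let $I,J\subseteq[n]$ have at most $s$ elements each.
A \emph{copy} of $G$ on $I\times J$ is the preimage of $G$ under fixed injections of $I$ and $J$ into $[s]$.
The next lemma is the central estimate of this section.

\begin{lemma}\label{lem:midpoint}
Suppose that $w\le0$ on a copy of $G(s,\lambda,\theta)$ on $I\times J$, and let $\gamma$ be $\lambda$-balanced.
Then, for every $z\in\R^d$,
\begin{equation}\label{eq:pointwise}
 \gamma\big(\{(i,j)\in I\times J:w_{ij}>4\|z_{ij}-z\|^2\}\big)\le\frac{2\theta s}{n}.
\end{equation}
If, in addition, the points indexed by $I\cup J$ lie in a cube of side $3\ell$, then
\begin{equation}\label{eq:integrated}
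 \sum_{(i,j)\in I\times J}\gamma_{ij}\,H(w_{ij}/\ell^2)^{d/2}\lesssim\frac{\theta s}{n}.
\end{equation}
\end{lemma}

\begin{proof}
Set $\hat f_i=f_i-2\|x_i-z\|^2$ and $\hat g_j=g_j-2\|x_j-z\|^2$, and assign $-\infty$ to the unused indices of $[s]$.
The parallelogram identity gives
\[
 \hat f_i+\hat g_j=w_{ij}-4\|z_{ij}-z\|^2\le w_{ij}.
\]
So Lemma~\ref{lem:disperser} applies, and one of its two covers carries mass at most
\[
 \frac{\theta s}{\lambda}\cdot\frac\lambda n+\theta s\cdot\frac1n.
\]
This proves \eqref{eq:pointwise}.
Next, integrate \eqref{eq:pointwise} over all $z$ in the concentric cube of side $4\ell$.
The arc $(i,j)$ is counted for every $z$ in the open ball of center $z_{ij}$ and radius $\frac\ell2H(w_{ij}/\ell^2)^{1/2}$, and this ball lies in the cube.
Dividing by $\ell^d$ gives \eqref{eq:integrated}.
\end{proof}

\subsection{Arc Sets for One Length Scale}

Define
\[
 \NC(\theta)=\theta^{-D}\Lambda(\theta),\qquad
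 \Lambda(\theta)=\begin{cases}\log(e/\theta),&d\le2,\\ 1,&d\ge3.\end{cases}
\]
For $d\le2$, the integrated estimate \eqref{eq:integrated} already gives the right number of arcs.
For $d\ge3$ it loses a logarithm, which we remove by placing dispersers on cells of several sizes.

\begin{proposition}\label{prop:block}
For every $\ell>0$, $\lambda\ge1$, and $\theta\in(0,1]$ there is an arc set $E(\ell,\lambda,\theta)$ of size $\lesssim\lambda n\,\NC(\theta)$ with the following property.
Suppose that $w\le0$ on this set.
Let $\gamma$ be a $\lambda$-balanced matrix whose support is monotone and consists of arcs of length at most $\ell$.
Then
\[
 \pair{\gamma}{H(w/\ell^2)}\lesssim\theta.
\]
\end{proposition}

\begin{proof}
\emph{Case $d\le2$.}
Tile $\R^d$ by half-open cubes $Q$ of side $\ell$.
Let $I_Q$ index the grid points in the concentric half-open cube of side $3\ell$, so that $\sum_Q|I_Q|=3^dn$.
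For each nonempty $I_Q$, put a copy of $G(|I_Q|,\lambda,\theta)$ on $I_Q\times I_Q$.
This uses $\lesssim\lambda n\NC(\theta)$ arcs.
Every arc of length at most $\ell$ lies in some $I_Q\times I_Q$.
Summing \eqref{eq:integrated} over $Q$ and using $H\le H^{d/2}$ proves the claim.

\emph{Case $d\ge3$.}
Let $\bar b\ge1$ be the least integer with $4^{-\bar b}\le\theta$, so that $2^{\bar b}\le2\theta^{-1/2}$.
For $0\le b\le\bar b$ put
\[
 \delta_b=2^{-b}\ell,\qquad t_b=d\delta_b^2,\qquad\theta_b=2^{-5(\bar b-b)/2}.
\]
If $\delta_{\bar b}<h$, we keep all arcs of length at most $\ell$.
There are at most $n(2^{\bar b+1}+1)^d\lesssim n\theta^{-d/2}$ of them, and $w\le0$ on $\supp\gamma$.
So assume that $\delta_{\bar b}\ge h$.

For $1\le b\le\bar b$, cover $[0,L)^d$ by $M_b=\lceil L/\delta_b\rceil^d$ disjoint half-open cells of side $\delta_b$.
Each cell contains at most $s_b=\min\{N,\lceil\delta_b/h\rceil\}^d$ grid points, and $M_bs_b\le4^dn$.
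Put a copy of $G(s_b,\lambda,\theta_b)$ on every ordered pair of cells joined by an arc of length at most $\ell$.
There are at most $3^d2^{bd}M_b$ such pairs.
The total number of arcs is therefore
\[
 \lesssim\lambda n\sum_{b=1}^{\bar b}2^{bd}\,\theta_b^{-1}\log(e/\theta_b)
 \lesssim\lambda n\,2^{\bar bd}\sum_{l\ge0}2^{-(d-5/2)l}(1+l)\lesssim\lambda n\,\theta^{-d/2}.
\]

Fix $b$ and one such pair of cells, and let $z$ be the midpoint of their centers.
All arcs between the two cells satisfy $4\|z_{ij}-z\|^2\le t_b$.
By \eqref{eq:pointwise}, those with $w_{ij}>t_b$ carry mass at most $2\theta_bs_b/n$.

Only $\lesssim M_b$ pairs of cells meet $\supp\gamma$.
Indeed, monotonicity gives Minty's inequality
\[
 \|x_i-x_{i'}\|^2+\|x_j-x_{j'}\|^2\le4\|z_{ij}-z_{i'j'}\|^2
\]
for any two arcs of the support.
Hence the arcs whose midpoints lie in one given cell meet a bounded number of pairs of cells.
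It follows that $\gamma(\{w>t_b\})\lesssim\theta_b$.
Since $t_0\ge\ell^2$ and $\|\gamma\|_1\le1$, we conclude that
\[
 \pair{\gamma}{H(w/\ell^2)}\le\frac{t_{\bar b}}{\ell^2}+\sum_{b=1}^{\bar b}\frac{t_{b-1}}{\ell^2}\,\gamma(\{w>t_b\})
 \lesssim4^{-\bar b}+\sum_{b=1}^{\bar b}4^{-b}\theta_b\lesssim4^{-\bar b}\le\theta.\qedhere
\]
\end{proof}

\subsection{From Violations to Optimal Values}\label{sec:gap}

Let $E$ contain the diagonal, and let $\mu,\nu\in\MC$ have positive entries.
We apply Lemma~\ref{lem:kkt} twice.
Let $f,g$ be the potentials of $c^E$, so that $w\le0$ on $E$.
Let $\pi$ and $f^\star,g^\star$ be the plan and the potentials of the unrestricted cost $c$.
Write $\rho_i=\chi'(f_i^\star)$ and $\sigma_j=\chi'(g_j^\star)$ for the densities of the marginals of $\pi$.
The quantity to be bounded is
\begin{equation}\label{eq:gap}
 \mathrm{gap}:=v_{c^E}(\mu,\nu)-v_c(\mu,\nu)
 =\sum_i\mu_i\big(\chi(f_i)-\chi(f_i^\star)\big)+\sum_j\nu_j\big(\chi(g_j)-\chi(g_j^\star)\big).
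\end{equation}
By the concavity of $\chi$ and the identity $f_i^\star+g_j^\star=c_{ij}$ on $\supp\pi$, we have $\mathrm{gap}\le\pair{\pi}{w}$.
When $p\le1$, all $\rho_i$ and $\sigma_j$ are positive, and we have the more precise formula
\begin{equation}\label{eq:Delta}
 \mathrm{gap}=\sum_{i,j}\pi_{ij}\Delta_{ij},\qquad
 \Delta_{ij}=\frac{\chi(f_i)-\chi(f_i^\star)}{\rho_i}+\frac{\chi(g_j)-\chi(g_j^\star)}{\sigma_j},
\end{equation}
with $\Delta_{ij}\le w_{ij}$ on $\supp\pi$.

\begin{lemma}\label{lem:gap}
If $p\ge1$, then $\mathrm{gap}\lesssim\pair{\pi}{H(w)}$.
If $p>1$, then $2^{-1/(p-1)}\pi$ is $1$-balanced.
If $p=1$, then $\rho_i\sigma_j\le1$ on $\supp\pi$.
\end{lemma}

\begin{proof}
For $p>1$ all potentials are at most $1/(p-1)$, so $w\le2/(p-1)$.
On $\supp\pi$ we have $f_i^\star\ge-g_j^\star\ge-1/(p-1)$, whence $\rho_i\le2^{1/(p-1)}$.
The same bound holds for $\sigma_j$.
For $p=1$ we have $\chi(t)=1-e^{-t}$, so each of the two terms of $\Delta_{ij}$ is at most one.
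Finally, $\rho_i\sigma_j=e^{-c_{ij}}$ on $\supp\pi$.
\end{proof}

For $p\le1$ the densities $\rho_i$ and $\sigma_j$ are not uniformly bounded, so we split $\pi$ according to their size.
Large densities come with little mass when $p=1$, and with short arcs when $p<1$.

\begin{lemma}\label{lem:split}
Let $p\le1$.
For integers $a\ge0$, put $\ell_a^2=dL^2$ if $p=1$, and $\ell_a^2=2^{1-aq}/q$ if $p<1$.
There are $2^{a+1}$-balanced matrices $\gamma^{(a)}$ and $\bar\gamma^{(a)}$, supported on arcs of $\supp\pi$ of length at most $\ell_a$, such that
\[
 \mathrm{gap}\lesssim\sum_{a\ge0}2^{-a/\beta}\,\pair{\gamma^{(a)}+\bar\gamma^{(a)}}{H(w/\ell_a^2)}.
\]
\end{lemma}

\begin{proof}
Let $P=\{(i,j)\in\supp\pi:\rho_i\ge\sigma_j\}$.
We construct matrices $\gamma^{(a)}$ that control the contribution of $P$ to \eqref{eq:Delta}.
The remaining arcs give $\bar\gamma^{(a)}$ by exchanging rows and columns.

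\emph{Case $p=1$.}
Let $P_0$ consist of the arcs of $P$ with $\rho_i\le2^{1/2}$.
For $a\ge1$, let $P_a$ consist of those with $2^{a/2}<\rho_i\le2^{(a+1)/2}$.
On $P_a$ we have $\sigma_j\le2^{-a/2}$.
Hence $\gamma^{(a)}=2^{a/2}\pi\one_{P_a}$ is $2^{a+1}$-balanced.
The claim follows from $\Delta_{ij}\le2H(w_{ij})\lesssim H(w_{ij}/\ell_a^2)$.

\emph{Case $p<1$.}
Put $F=1+qf$ and $G=1+qg$, and define $F^\star$ and $G^\star$ in the same way.
These vectors are positive, and the diagonal constraints give $F_i+G_i\le2$ and $F_i^\star+G_i^\star\le2$.
So all their entries lie in $(0,2)$, and $qw_{ij}<2$.

Fix $(i,j)\in P$ and write $\eta=F_i^\star=\rho_i^{-q}$.
From $\eta\le G_j^\star$ and $\eta+G_j^\star=2+qc_{ij}$ we obtain
\begin{equation}\label{eq:eta}
 \sigma_j\le1,\qquad G_j^\star\ge2-\eta,\qquad qc_{ij}<\eta.
\end{equation}
Arcs with $w_{ij}\le0$ have $\Delta_{ij}\le0$, so assume $w_{ij}>0$.
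Integrating $\chi'$ in the first term of $\Delta_{ij}$ and using concavity in the second gives
\[
 q\Delta_{ij}\le\int_\eta^{F_i}(\eta/t)^{1/q}\,dt+G_j-G_j^\star.
\]
By \eqref{eq:eta}, we have $F_i=2+qc_{ij}+qw_{ij}-G_j\le\eta+qw_{ij}+(2-G_j)$.
The integrand is positive, and it is at most one for $t\ge\eta$.
With $\omega(t)=(\eta/(\eta+t))^{1/q}$, it follows that
\[
 q\Delta_{ij}\le\int_0^{qw_{ij}}\omega(t)\,dt+2-G_j^\star\le\int_0^{qw_{ij}}\omega(t)\,dt+\eta.
\]
We also have $\Delta_{ij}\le w_{ij}$, and $\omega\ge2^{-1/q}$ on $[0,\eta]$.
Using the first of these facts when $qw_{ij}\le\eta$ and the last display otherwise, we get
\begin{equation}\label{eq:omega}
 \Delta_{ij}\lesssim\int_0^{qw_{ij}}\omega(t)\,dt.
\end{equation}

Let $t_b=2^{1-bq}=q\ell_b^2$, and let $P_b$ consist of the arcs of $P$ with $t_{b+1}<\eta\le t_b$.
These classes partition $P$, and the class of an arc depends only on its row.
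On $P_b$ we have $\rho_i\le2^{b+1}$ and, by \eqref{eq:eta}, $c_{ij}\le\ell_b^2$.
Moreover, $\omega\le1$ on $[0,t_b]$, and $\omega\le2^{a+1-b}$ on $[t_{a+1},t_a]$ for $a<b$.
Since $qw_{ij}<t_0$, estimate \eqref{eq:omega} yields
\[
 \Delta_{ij}\lesssim\sum_{a=0}^b2^{a-b}\,t_a\,H(w_{ij}/\ell_a^2)\qquad\text{on }P_b.
\]
Define
\[
 \gamma^{(a)}=\sum_{b\ge a}2^{a-b}\,\pi\one_{P_b}.
\]
Its row sums are at most $2^{a+1}/n$, and its column sums are at most $1/n$ by \eqref{eq:eta}.
Its arcs have length at most $\ell_a$.
Since $t_a=2\cdot2^{-a/\beta}$, summing over $P$ proves the claim.
\end{proof}

We can now distribute the arcs among the scales.

\begin{theorem}\label{thm:upper}
For every $N$ and every $\eps\in(0,1/2]$ there is an arc set $E$ with $\err(c^E)\le\eps$ and
\[
 |E|\lesssim\begin{cases}nK(\eps),&\beta\ne D,\\ nK(\eps)\log^{D+1}(1/\eps),&\beta=D.\end{cases}
\]
\end{theorem}

\begin{proof}
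It suffices to achieve $\err(c^E)\lesssim\eps$, since dividing $\eps$ by a constant changes the bound only by a constant factor.
We always include the diagonal in $E$.
By Lemma~\ref{lem:kkt}(ii), it is enough to bound \eqref{eq:gap}.
Note that $\NC(\eps)\lesssim K(\eps)$.

If $p>1$, add the arcs of $E(\sqrt dL,1,\eps)$.
Lemma~\ref{lem:gap} and Proposition~\ref{prop:block} give the result.

If $p\le1$, let $\bar a=\lceil\beta\log_2(1/\eps)\rceil$.
For $0\le a<\bar a$, add the arcs of $E(\ell_a,2^{a+1},\theta_a)$, where
\[
 \theta_a=\eps\,2^{a/\beta}\zeta_a,\qquad
 \zeta_a=\begin{cases}(1+a)^{-2},&\beta<D,\\ (\bar a-a)^{-2},&\beta>D,\\ 1/\bar a,&\beta=D.\end{cases}
\]
Then $\theta_a\le1$ and $\sum_a\zeta_a\le2$.
In Lemma~\ref{lem:split}, we bound the terms with $a<\bar a$ by Proposition~\ref{prop:block}, and the others by the total mass of the matrices.
This gives
\[
 \mathrm{gap}\lesssim\sum_{a<\bar a}2^{-a/\beta}\theta_a+\sum_{a\ge\bar a}2^{-a/\beta}\lesssim\eps.
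\]
The number of arcs is $\lesssim n\sum_{a<\bar a}2^a\NC(\theta_a)$.
If $\beta<D$, the sum is
\[
 \lesssim\NC(\eps)\sum_{a\ge0}2^{-a(D/\beta-1)}(1+a)^{2D+1}\lesssim\NC(\eps).
\]
If $\beta>D$, put $l=\bar a-a$.
Then $\theta_a\ge2^{-l/\beta}l^{-2}$, and the sum is
\[
 \lesssim2^{\bar a}\sum_{l\ge1}2^{-l(1-D/\beta)}l^{2D+1}\lesssim\eps^{-\beta}.
\]
If $\beta=D$, each of the $\bar a$ terms is $\lesssim\bar a^D\NC(\eps)$.
\end{proof}

\subsection{One Graph for All Point Clouds}

For $p\ge1$, the geometry is needed only to save a logarithm.
The arcs can be chosen before the points are known.

\begin{theorem}\label{thm:clouds}
Let $p\ge1$, let $n\ge1$ be any integer, and let $\eps\in(0,1/2]$.
There is a set $E\subseteq[n]^2$ with
\[
 |E|\lesssim n\,\eps^{-\max\{D,\beta\}}\log(1/\eps)
\]
such that $\err(c^E)\le\eps$ for every cost of the form $c_{ij}=\|x_i-y_j\|^2$ with $x_1,\dots,x_n,y_1,\dots,y_n\in[0,L]^d$.
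\end{theorem}

\begin{proof}
Let $E$ be the union of the diagonal and $G(n,1,\theta)$.
The proofs of Lemmas~\ref{lem:kkt}, \ref{lem:midpoint}, and~\ref{lem:gap} apply unchanged when the columns are located at the points $y_j$.
With $u=H(w/L^2)$, they give $\mathrm{gap}\lesssim\pair{\pi}{u}$, and $\pair{\gamma}{u^{d/2}}\lesssim\theta$ for every $1$-balanced $\gamma$.

If $p>1$, a constant multiple of $\pi$ is $1$-balanced.
Since $u^D\le u^{d/2}$, H\"older's inequality gives $\mathrm{gap}\lesssim\theta^{1/D}$.

If $p=1$, put $m_{ij}=\max\{\rho_i,\sigma_j\}$.
The matrix $\gamma_{ij}=\pi_{ij}/m_{ij}$ is $1$-balanced.
Since $\rho_i\sigma_j\le1$ on $\supp\pi$,
\[
 \pair{\pi}{m}\le\sum_{i,j}\pi_{ij}\big(\sigma_j^{-1}+\rho_i^{-1}\big)=\|\nu\|_1+\|\mu\|_1\le2.
\]
The Cauchy--Schwarz inequality gives
\[
 \pair{\pi}{u^{d/4}}\le\pair{\pi}{m}^{1/2}\pair{\gamma}{u^{d/2}}^{1/2}\lesssim\theta^{1/2}.
\]
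If $d\le4$ we use $u\le u^{d/4}$, and if $d>4$ we use H\"older's inequality.
In either case $\mathrm{gap}\lesssim\theta^{1/\max\{2,d/2\}}$.

For both ranges of $p$, it suffices to take $\theta$ to be a small constant multiple of $\eps^{\max\{D,\beta\}}$.
\end{proof}

\section{The Optimal Number of Arcs}\label{sec:main}

We now combine the two preceding sections.
Recall the exponents $\beta$ and $D$ from \eqref{eq:exponents} and the function $K$ from \eqref{eq:K}.

\begin{theorem}\label{thm:main}
There are constants $n_0,\eps_0>0$ with the following property.
Let $n=N^d\ge n_0$ and $0<\eps\le\eps_0$.
If $0<p<1$, assume also that $n\ge\eps^{-\beta-d/2}$.
If $\beta\ne D$, then
\[
 S(n,\eps)\asymp\min\{n^2,\ nK(\eps)\}.
\]
If $\beta=D$, then
\[
 \min\{n^2,\ nK(\eps)\}\lesssim S(n,\eps)\lesssim\min\{n^2,\ nK(\eps)\log^{D+1}(1/\eps)\},
\]
and for $(p,d)=(1,4)$ the exponent $D+1$ can be replaced by $1$.
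All the upper bounds are attained by restrictions $c^E$.
\end{theorem}

\begin{proof}
The upper bounds follow from Theorems~\ref{thm:upper} and~\ref{thm:clouds}, and from the choice $E=[n]^2$.

For the lower bound, take a surrogate of error at most $\eps$ with arc set $E$.
Let $k_0\ge1$, $C_1$, and $\alpha$ be constants for which Theorems~\ref{thm:translations} and~\ref{thm:holes} both hold.
Set $k=\max\{k_0,|E|/n\}$ and $n_0=k_0/\alpha$.
If $k>\alpha n$, then $|E|>\alpha n^2$ and we are done.

Otherwise, Theorem~\ref{thm:translations} gives $k\gtrsim\eps^{-d/2}$.
For small $\eps_0$ this implies that $k=|E|/n$ and $\log k\gtrsim\log(1/\eps)$.
Theorem~\ref{thm:holes}(i) then gives $k\gtrsim\eps^{-1}\log(1/\eps)$.

It remains to prove that $k\gtrsim\eps^{-\beta}$.
If $p>1$ or $p\le0$, this already follows, because $\beta\le1$.
If $p=1$, it is Theorem~\ref{thm:holes}(ii).
If $0<p<1$, then either Theorem~\ref{thm:holes}(iii) applies, or
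\[
 C_1k^{1+qd/2}>n\ge\eps^{-\beta(1+qd/2)}.
\]
Both alternatives give $k\gtrsim\eps^{-\beta}$.
\end{proof}

\begin{remark}[Comparison with truncation]
At any fixed small accuracy, Proposition~\ref{prop:stencil} shows that the compressed formulation of \cite{ARSS} has order $n^2$ variables, whereas Theorem~\ref{thm:main} shows that order $n$ are enough.
The gain comes entirely from the choice of the arcs.
Outside the critical cases $\beta=D$, neither the residual variables nor any adjustment of the retained costs can lower the optimal number of arcs by more than a constant factor.
\end{remark}

\begin{remark}[What is not settled]
The equation $\beta=D$ holds exactly when $p=(1-2/d)_+$ or $(p,d)=(1,4)$.
We have not determined the correct power of the logarithm in these cases.
For $0<p<1$, we have also not determined $S(n,\eps)$ on grids with $n<\eps^{-\beta-d/2}$, although Theorem~\ref{thm:upper} remains valid there.
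Finally, our lower bounds concern the optimal values of measure-independent surrogates.
They do not restrict arc sets chosen after seeing $\mu$ and $\nu$, or formulations with further intermediate nodes.
\end{remark}

\end{document}
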